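\documentclass[runningheads,a4paper]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\avg}{avg}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\begin{document}
\mainmatter

\title{A Short Proof of the Monotonic Lower Bound for Relational MDPs with Exogenous Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Monotonic Lower Bound}
\institute{}
\maketitle

\begin{abstract}
The {\em template method} of Joshi, Khardon, Tadepalli, Raghavan and Fern is a symbolic planning algorithm for relational MDPs in which an independent random event may occur at every object. Its main guarantee is that the computed value functions form a non-decreasing sequence, each bounded by its own Bellman backup and by the optimal value. We give a short, self-contained proof under the original assumptions. We view an expression as the finite set of functions that it maximizes over, and compute exactly how one iteration changes this set. The guarantee then follows in a few lines, with no auxiliary algorithm and no induction over objects. The argument also repairs a step of the original proof, which treats the approximate backup as a monotone operator on value functions.
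\end{abstract}

\section{Introduction}

Relational Markov Decision Processes (RMDPs) describe stochastic planning problems in terms of objects and relations, so that one solution can serve instances of every size. In a {\em service domain} the state is changed both by the agent and by random requests that arrive independently at the objects. The standard example is inventory control (IC), where a truck restocks shops while customers empty them. Since any subset of the shops may see a customer, a single step has exponentially many outcomes.

Symbolic dynamic programming (SDP) \cite{BRP01} performs value iteration on logical expressions, and can be implemented with first order decision diagrams \cite{WJK08} or their generalization, GFODDs \cite{JKK11}; see \cite{KS17} for a survey. Exogenous events were approached through linear function approximation in \cite{SB07}. Joshi et al.\ \cite{JKTRF13} introduced the template method, which regresses through the event at just one generic object, and showed that it yields a monotonic lower bound on the optimal value. Their proof, the only one we know of, introduces a second algorithm that handles the ground events one at a time and may lose value at each. An induction over the objects, on partly updated sums, shows that the two algorithms agree. That the iterates increase is then deduced from monotonicity of the individual diagram operations.

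In this paper we analyze the method with its maximized variables held fixed. The exogenous step is then an exact expectation, by linearity, so there is no loss to track and no need for a second algorithm. This gives one identity for a whole iteration, from which all parts of the theorem follow. The identity also shows that the approximate backup is {\em not} monotone on value functions, and it supplies the finer comparison that the monotonicity argument needs.

The ingredients have clear precedents. Backing up a finite set of functions in place of their maximum is the $\alpha$-vector technique of Smallwood and Sondik \cite{SS73} for partially observable MDPs, and our identity has the form of their recursion. Pointwise comparison of such vectors \cite{Hansen97} and lower bounds obtained by ignoring observations \cite{Hauskrecht00} are standard in that setting. From \cite{JKTRF13} we keep the remark that an event affects only the summand of its own object, the check that the form of the expressions is preserved, and the plan of an induction over iterations. Our contribution is the exact description of the template method in these terms, and the shorter proof that results.

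\section{Preliminaries: Relational Expressions and Regression}

We use two textbook facts about a finite MDP with discount factor $0\le\gamma<1$ \cite{Puterman94}. Its Bellman backup $T$ is order preserving, and $T^k[V]$ converges to the optimal value function $V^*$ for every $V$. Inequalities and maxima of functions are always pointwise.

\smallskip
\noindent{\bf States and Expressions:}
Fix a finite set of $n\ge 2$ objects and a meaning for the constant symbols.\footnote{Two objects are needed for the equality tests in Step~3 below, as in \cite{JKTRF13}. If $n=1$ the tests always select the same action template. Theorem~\ref{thm:main} still holds, by the same proof with $a$ in Eq~(\ref{eq:key}) restricted to that template.}
These are used only in the analysis; the algorithm does not know them. A state gives a truth value to each ground atom of finitely many predicates. An {\em open expression} $f(x)$ computes a non-negative number from the truth values of finitely many atoms, possibly equalities, whose variables lie in the tuple $x$. Substituting objects $c$ for $x$ gives a function $f(c)$ on states. A {\em closed expression} aggregates over all the variables, using $\max$ or the average $\avg$. GFODDs, whose leaves are non-negative, are a data structure for such expressions. Their graph structure plays no role here.

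\smallskip
\noindent{\bf Actions and Regression:}
There are finitely many action templates. A template $A(v)$ has deterministic variants $A_1(v),\ldots,A_m(v)$, whose probabilities $\Pr(A_j(v))$ are open expressions in $v$ that sum to one. For each variant and predicate $p$, an open expression in $v$ and $t$, called a truth value diagram (TVD), gives the truth value of $p(t)$ in the next state. The regression $Regr(f,A_j(v))$ replaces each atom of $f$, other than equalities, by its TVD. Write
\[
P_{A_j(v)}f=\Pr(A_j(v))\cdot Regr(f,A_j(v)).
\]
Once objects are substituted for all variables, $A(v)$ becomes a ground action $a$ whose variants $a_j$ map states to states. By the definition of TVDs,
\begin{equation}
\label{eq:P}
(P_{a_j}f)(s)=\Pr(a_j)(s)\cdot f(a_j(s)).
\end{equation}
Eq~(\ref{eq:P}) defines $P_{a_j}$ on all real functions of the state, as a linear and order preserving operator.

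\section{Model and Analysis for Service Domains}

We first state the four assumptions of \cite{JKTRF13} in this notation. Some unary predicates are designated {\em special}, and $sp$ stands for any of them.

\smallskip
\noindent{\bf A1:}
After the agent acts, an exogenous action $E(o)$ occurs at every object $o$. It is specified by variants $E_k(o)$ as above. The joint effect is that of executing these actions one after another, in any order. Thus, if $X_o=\sum_k P_{E_k(o)}$ and $Xg$ denotes the expected value of $g$ after all the events, then $X=X_{o_1}\cdots X_{o_n}$ for every ordering of the objects.

\noindent{\bf A2:}
$E(o)$ changes only special atoms with argument $o$.

\noindent{\bf A3:}
Special atoms do not occur in preconditions, except for $sp(y)$ in that of $E(y)$. That is, the action model uses them only as follows: with argument $t$ in a TVD for $sp(t)$, and with argument $y$ in the probabilities of the variants $E_k(y)$ and in their TVDs for special predicates.

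\noindent{\bf A4:}
The reward $R=\max_u\avg_y r(u,y)$ is {\em admissible}. Here an expression is called admissible if it has the form $\max_x\avg_y f(x,y)$, where $x$ is a possibly empty tuple, $y$ is one variable, and every special atom in $f$ has argument $y$.

\smallskip
By {\bf A1} the true Bellman backup, with $a$ ranging over ground agent actions, is
\begin{equation}
\label{eq:T}
T[V]=R+\gamma\max_a\sum_j P_{a_j}XV .
\end{equation}

\noindent{\bf Example: IC Domain.}
The special predicate is $empty$, and $E(o)$ empties shop $o$ with probability $0.4$. The agent has deterministic actions to load, drive and unload, and $R$ is the fraction of shops that are stocked.

\subsection{The Template Method}

Given an admissible $V=\max_x\avg_y f(x,y)$, the method builds an expression $T'[V]$ as follows. Step~1 is the procedure $SDP^2$ of \cite{JKTRF13}, with $y$ itself playing the role of the Skolem constant. Steps~2 and~3 are their $SDP^1$.

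\begin{enumerate}
\item {\bf Exogenous Event:} Regress through the event at $y$, keeping the same $x$ in all variants:
\[
w(x,y)=\sum_k P_{E_k(y)}f(x,y).
\]
\item {\bf Agent Actions:} For each template $A(v)$, with disjoint tuples $u,v,x_1,\ldots,x_m$ not containing $y$, form
\[
q_A=r(u,y)+\gamma\sum_j P_{A_j(v)}w(x_j,y).
\]
\item {\bf Maximization:} Merge the $q_A$ two at a time, in a fixed order, replacing $q$ and $q'$ by ``if $z_1=z_2$ then $q$ else $q'$'' with fresh $z_1,z_2$. Average the result over $y$, and then maximize over all other variables.
\end{enumerate}

The algorithm sets $V_0=R$ and $V_{i+1}=T'[V_i]$. To analyze it, define the set of {\em components} of $V=\max_x\avg_y f(x,y)$ to be
\[
\Gamma(V)=\{\,\avg_y f(c,y)\;:\;c\text{ is a tuple of objects}\,\}.
\]
This is a finite set of non-negative functions on states, and their maximum is $V$.

\begin{lemma}
\label{lem:key}
Assume {\bf A1--A4}. If $V$ is admissible then so is $T'[V]$, and the components of $T'[V]$ are exactly the functions
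\begin{equation}
\label{eq:key}
\rho+\gamma\sum_j P_{a_j}Xg_j ,
\end{equation}
where $\rho\in\Gamma(R)$, $a$ is a ground agent action, and $g_j\in\Gamma(V)$ for each variant $j$ of $a$.
\end{lemma}

\begin{proof}
All special atoms in $f$ and $r$ have argument $y$. By {\bf A3} the same holds for those brought in by $P_{E_k(y)}$ and $P_{A_j(v)}$, so $T'[V]$ is admissible.

Fix $x=c$ and $y=o$. The function $f(c,o)$ depends on no special atom of an object $o'\ne o$, so $X_{o'}f(c,o)=f(c,o)$ by {\bf A2}. Taking $o_1=o$ in {\bf A1} therefore gives
\[
Xf(c,o)=X_of(c,o)=w(c,o).
\]
Now substitute objects $b,d,c_1,\ldots,c_m$ for $u,v,x_1,\ldots,x_m$ in $q_A$, and average over $y$. By linearity of $P_{a_j}X$ we get Eq~(\ref{eq:key}) with $\rho=\avg_y r(b,y)$, $a=A(d)$ and $g_j=\avg_y f(c_j,y)$. All such combinations occur, because the tuples of variables are disjoint. Finally, an assignment to the test variables of Step~3 selects one $q_A$, regardless of $y$ and of the state, and every $q_A$ can be selected.
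\qed
\end{proof}

We can now prove the main theorem of Joshi et al.\ \cite[Theorem~1]{JKTRF13}.

\begin{theorem}
\label{thm:main}
Under {\bf A1--A4} and with non-negative reward, every $i\ge0$ satisfies
\[
V_i\le V_{i+1}=T'[V_i]\le T[V_i]\le V^*.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:key} all the $V_i$ are admissible, so the lemma applies at every iteration. The function in Eq~(\ref{eq:key}) is non-decreasing in $\rho$ and in each $g_j$. Raising $\rho$ to $R$ and each $g_j$ to $V_i$, and comparing with Eq~(\ref{eq:T}), gives $V_{i+1}\le T[V_i]$.

Next, every $g\in\Gamma(V_i)$ satisfies $g\le g^+$ for some $g^+\in\Gamma(V_{i+1})$. For $i=0$, take $\rho=g$ in Eq~(\ref{eq:key}), with any $a$ and $g_j$; the added sum is non-negative. For $i>0$, write $g$ as in Eq~(\ref{eq:key}) with $g_j\in\Gamma(V_{i-1})$, and replace each $g_j$ by the $g_j^+$ given by induction. Maximizing over $g$ gives $V_i\le V_{i+1}$.

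Together these show $V_i\le T[V_i]$, and hence $T[V_i]\le T^2[V_i]\le\cdots\to V^*$.
\qed
\end{proof}

As in \cite{JKTRF13}, the theorem concerns the iterates of $T'$ itself, without the approximate model checking reductions used in the implementation. The two observations below are not needed for the theorem, and are proved in the appendix.

\smallskip
\noindent{\bf Relation to the Original Monotonicity Argument:}
The proof in \cite{JKTRF13} passes from $V_{i-1}\le V_i$ to $T'[V_{i-1}]\le T'[V_i]$ on the grounds that each operation in $T'$ is monotone. However, the sum in Step~1 shares $x$ among its terms, so its result depends on how $V$ is written and not only on the values of $V$. Comparing values is therefore not enough, which is why our induction compares components.

\begin{observation}
\label{obs:mono}
There is a domain satisfying {\bf A1--A4} and an admissible $U$ that equals $V_1$ in every state, so that $V_0\le U$, and yet $T'[U]<T'[V_0]$ in every state.
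\end{observation}

\noindent{\bf Relation to Straight Line Plans:}
Joshi et al.\ observe that with a single deterministic action template their method computes the value of the best straight line plan, that is, the best fixed sequence of actions. Lemma~\ref{lem:key} extends this to any set of templates. Call a plan {\em blind} if its choice of action depends only on which variants of the agent's earlier actions occurred.

\begin{observation}
\label{obs:plans}
Assume {\bf A1--A4} and that $R$ has no maximized variables. Then $V_i(s)$ is the largest expected value of $\sum_{t=0}^i\gamma^tR(s_t)$ over blind plans of $i$ steps started at $s_0=s$. If all agent actions are deterministic, as in IC, this is the value of the best straight line plan.
\end{observation}

\section{Conclusions}

The template method is exact on each component of a value function. Its only approximation is that it chooses a component before the exogenous events occur. The upper bounds follow because each component lies below the value function, and monotonicity follows because each component lies below one from the next iteration. Observation~\ref{obs:mono} shows that rewriting an iterate can destroy monotonicity even when all of its values are preserved. It would be useful to identify efficient diagram reductions under which the guarantee survives.

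\section*{Appendix}

\section{Proof of Observation~\ref{obs:mono} (The Backup Is Not Monotone on Values)}

Let $0<\gamma<1$. The agent's only action does nothing, and $E(o)$ sets $sp(o)$ by an independent fair coin. Writing $[\cdot]$ for the indicator of a condition, put
\begin{align*}
R&=\max_x\avg_y\,[x=y],\\
U&=\max_{x,z_1,z_2}\avg_y\,(1+\gamma)\,[x=y]\,[sp(y)\leftrightarrow(z_1=z_2)].
\end{align*}
Assumptions {\bf A1--A4} hold and $U$ is admissible. The only component of $R$ is the constant $1/n$, so Lemma~\ref{lem:key} gives $V_1=T'[V_0]=(1+\gamma)/n$. The components of $U$ are $\frac{1+\gamma}{n}[sp(o)]$ and $\frac{1+\gamma}{n}[\neg sp(o)]$ for all objects $o$, so $U=V_1$ in every state. The operator $X$ maps each of these components to the constant $\frac{1+\gamma}{2n}$. By the lemma again,
\[
T'[U]=\frac1n+\gamma\,\frac{1+\gamma}{2n}<\frac{1+\gamma}{n}=T'[V_0].
\]

\section{Proof of Observation~\ref{obs:plans} (Relation to Straight Line Plans)}

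Let $J_\pi$ be the expected return of a blind plan $\pi$, as a function of the start state. The plan with no steps has return $R$. A plan $\pi$ with $i+1$ steps consists of a ground action $a$ and an $i$-step plan $\pi_j$ for each variant of $a$. Conditioning on the first transition gives
\[
J_\pi=R+\gamma\sum_j P_{a_j}XJ_{\pi_j}.
\]
Since $\Gamma(R)=\{R\}$, this is the recursion of Eq~(\ref{eq:key}). By induction, $\Gamma(V_i)$ is the set of returns of blind plans with $i$ steps, and $V_i$ is their maximum. When every action has one variant, a blind plan is a fixed sequence of actions.

\end{document}
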